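# A SHORT PROOF OF LUU'S HIGHER-ORDER OPTIMALITY CONDITIONS IN CONE-CONSTRAINED MULTIOBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of Luu's four optimality theorems in terms of Ginchev derivatives, for multiobjective problems with a set constraint and a directionally Hadamard differentiable cone constraint. As in his work, the necessary conditions concern contingent directions that strictly satisfy the linearized constraint, and the sufficient conditions require a finite-dimensional decision space. For the componentwise order the proofs give slightly more: weak minimality is enough in the necessary condition, and the component tested in the sufficient condition may vary with the direction.

*Mathematics Subject Classification:* 90C46, 90C29.

*Keywords:* Ginchev derivative, contingent cone, weak minimum, strict local Pareto minimum of order $n$.

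## 1. Introduction

Consider real normed spaces $X\ne\{0\}$, $Y$, $Z$, closed convex cones $Q\subset Y$ and $S\subset Z$, a set $C\subset X$, and maps $f:X\to Y$, $g:X\to Z$. With $Y$ ordered by $Q$, we study the problem

$$\text{(MP)}\qquad \min f(x)\quad\text{subject to}\quad x\in M:=\{x\in C: -g(x)\in S\}.$$

Higher-order conditions for nonsmooth scalar problems were given by Studniarski [12] and Ginchev [4]. Jiménez [8] studied strict minima of order $n$ for vector problems, and Luu and Kien [11] treated them under a set constraint using Ginchev's derivatives. Luu [10] added the cone constraint and obtained two necessary and two sufficient conditions. For related results see Jiménez and Novo [9], Ginchev, Guerraggio and Rocca [5], and Ivanov [6, 7].

We prove all four theorems of [10], keeping their numbering. The common step is Lemma A: if a difference quotient of order $k$ tends to a point of an open cone, then that cone contains a ball of radius $ct^k$ about the increment. For necessity we apply it to the interiors of the ordering and constraint cones. For sufficiency we apply it to the complements of the ordering and linearized constraint cones, and the resulting ball is the one required by the definition of strict minimality. This removes the following ingredients of the original proofs.

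| Theorem | Used in [10] and not needed here |
|---|---|
| 3.1 | Continuity of the Hadamard derivative in the direction [2, Theorem 3.2]; an expansion of $g$ along varying directions |
| 3.2 | The same; the covering theorem [8, Theorem 3.7]; transfer of the covering from $M$ to $C$; the contingent cone of a union [1] |
| 4.1 | The sequential criterion [8, Proposition 3.4]; convergence of a rescaled auxiliary sequence in $Q$ |
| 4.2 | An auxiliary scalar problem; a second compactness argument; [2, Theorem 3.2]; two more uses of [8, Proposition 3.4] |

Another established approach, used for second-order conditions in [5] and [6], is scalarization. To reach the present theorems that way, one must construct a scalar function, relate its minima to those of (MP), and estimate its derivatives by those of $f$ and $g$. Lemma A makes these steps unnecessary too.

The underlying devices are classical. Lemma B is a form of the Dubovitskii–Milyutin argument [3] that a direction cannot be both admissible and descending. The finite covering of the unit sphere in Lemma C appears for unconstrained scalar problems in [7, Theorem 3.3] and, as we recall, already in Ginchev's work. The quotients in (2.2) are, up to a factorial, those of [12]. Our contribution is the reduction of all four theorems to these elementary steps. No outside optimality result is used.

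Section 2 fixes the notation and proves Lemma A. Sections 3 and 4 treat necessity and sufficiency, respectively.

## 2. Preliminaries

Fix $\bar x\in M$. We write $B(a;\rho)$ for the open ball with centre $a$ and radius $\rho$. For $t>0$, $u\in X$ and a map $h$ on $X$, we abbreviate

$$x=\bar x+tu,\qquad \Delta h=h(x)-h(\bar x).$$

Given a direction $v$, all limits are taken as $t\downarrow0$, $u\to v$. A statement holds **near $v$** if, for some $\varepsilon>0$, it holds whenever $0<t<\varepsilon$ and $\|u-v\|<\varepsilon$. Finitely many statements that hold near $v$ hold there simultaneously. The definition of the contingent cone $K_C(\bar x)$ amounts to

$$v\notin K_C(\bar x)\iff x\notin C\ \text{ near } v. \tag{2.1}$$

The Hadamard derivative is $dg(\bar x;v)=\lim \Delta g/t$. When it exists, it equals the ordinary directional derivative $g'(\bar x;v)$ used in [10]. The Ginchev derivatives are

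$$f^{(k)}(\bar x;v)=\lim\frac{k!}{t^k}\Big[f(x)-\sum_{j=0}^{k-1}\frac{t^j}{j!}f^{(j)}(\bar x;v)\Big],\qquad k=0,1,\dots,$$

where the sum is empty for $k=0$. For a real component $f_i$, the same recursion with $\liminf$ or $\limsup$ defines the lower and upper derivatives $f^{(k)}_{i,-}$ and $f^{(k)}_{i,+}$, which may be infinite.

Call the sequence

$$f^{(0)}(\bar x;v)-f(\bar x),\quad f^{(1)}(\bar x;v),\quad f^{(2)}(\bar x;v),\ \dots$$

the *list* of $f$ at $v$, with entries numbered from $0$. The *lower* and *upper lists* of $f_i$ are formed in the same way. Directly from the definition, if all entries before entry $k$ vanish, then entry $k$ is, respectively,

$$k!\lim\frac{\Delta f}{t^k},\qquad k!\liminf\frac{\Delta f_i}{t^k},\qquad k!\limsup\frac{\Delta f_i}{t^k}. \tag{2.2}$$

We never evaluate a list beyond its first nonzero entry, so it does not matter how the recursion is interpreted after an infinite value.

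The point $\bar x$ is a *weak local minimum* of (MP) if, for some $\delta>0$,

$$f(x)-f(\bar x)\notin-\operatorname{int}Q\qquad\text{for all }x\in M\cap B(\bar x;\delta).$$

It is a *strict local Pareto minimum* if $f(x)-f(\bar x)\notin -Q$ for all feasible $x\neq\bar x$ in some such ball. For $Q=\mathbb R^r_+$, the second property implies the first.

It is a *strict local Pareto minimum of order $n$* if there are $\alpha,\delta>0$ such that

$$B\big(f(x)-f(\bar x);\,\alpha\|x-\bar x\|^n\big)\cap(-Q)=\emptyset\qquad\text{for all }x\in M,\ 0<\|x-\bar x\|<\delta. \tag{2.3}$$

This is Jiménez's condition $(f(x)+Q)\cap B(f(\bar x);\alpha\|x-\bar x\|^n)=\emptyset$, since both say that $\|f(x)-f(\bar x)+q\|\ge\alpha\|x-\bar x\|^n$ for every $q\in Q$. (In [10], $f(x)+Q$ is misprinted as $f(\bar x)+Q$.) On $\mathbb R^r$ we use the Euclidean norm. Another norm would only change $\alpha$.

By an *open cone* we mean an open set invariant under multiplication by positive numbers. It need not be convex. Both the interior and the complement of a closed cone are open cones.

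**Lemma A.** *Let $h$ map $X$ into a normed space, let $P$ be an open cone in that space, and let $k\ge0$. If $\Delta h/t^k\to y\in P$, then for some $c>0$,*

$$B(\Delta h;ct^k)\subset P\quad\text{near }v.$$

*In particular, $\Delta h\in P$ near $v$.*

*Proof.* Choose $c>0$ with $B(y;2c)\subset P$. Near $v$ we have $\|\Delta h/t^k-y\|<c$, and hence $B(\Delta h/t^k;c)\subset P$. Multiply by $t^k$. □

## 3. Higher-order necessary conditions for efficiency

The directions to be tested form the set

$$D=\{v\in K_C(\bar x): dg(\bar x;v)\text{ exists and belongs to }-\operatorname{int}S\}.$$

**Lemma B.** *If $\bar x$ is a weak local minimum and $v\in D$, then the statement "$\Delta f\in-\operatorname{int}Q$ near $v$" is false.*

*Proof.* Take $\delta$ from the definition of a weak local minimum. Near $v$ we have $x\in B(\bar x;\delta)$ and, by Lemma A with $P=-\operatorname{int}S$,

$$g(x)=g(\bar x)+\Delta g\in -S-S\subset -S.$$

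If also $\Delta f\in-\operatorname{int}Q$ near $v$, minimality forces $x\notin C$ near $v$. By (2.1), this contradicts $v\in K_C(\bar x)$. □

We first consider a general ordering cone.

**Theorem 3.1.** *Let $\operatorname{int}Q\ne\emptyset$ and let $\bar x$ be a weak local minimum of (MP). Let $v\in D$, and suppose that $f^{(j)}(\bar x;v)$ exists for $0\le j\le n$, where $n\geq1$. Then:*

(i) $f^{(0)}(\bar x;v)-f(\bar x)\notin-\operatorname{int}Q$;

(ii) *if $f^{(0)}(\bar x;v)=f(\bar x)$ and $f^{(j)}(\bar x;v)=0$ for $1\le j<n$, then $f^{(n)}(\bar x;v)\notin-\operatorname{int}Q$.*

*Proof.* If (i) or (ii) fails, then by (2.2) the quotient $\Delta f/t^k$ tends to a point of $-\operatorname{int}Q$, with $k=0$ or $k=n$, respectively. Lemma A gives $\Delta f\in-\operatorname{int}Q$ near $v$, contrary to Lemma B. □

For the componentwise order, no differentiability of $f=(f_1,\dots,f_r)$ is needed.

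**Theorem 3.2.** *Let $Y=\mathbb R^r$ and $Q=\mathbb R^r_+$. Let $\bar x$ be a weak local minimum of (MP), for instance a strict local Pareto minimum. Then each $v\in D$ admits an index $i\in\{1,\dots,r\}$ such that:*

(a) $f^{(0)}_{i,+}(\bar x;v)\ge f_i(\bar x)$;

(b) *for every $n\ge1$, if $f^{(0)}_{i,+}(\bar x;v)=f_i(\bar x)$ and $f^{(j)}_{i,+}(\bar x;v)\le0$ for $1\le j<n$, then $f^{(n)}_{i,+}(\bar x;v)\ge0$.*

*Proof.* If $i$ violates (a) or (b), then the upper list of $f_i$ has a first nonzero entry, and that entry is negative. By (2.2), $\Delta f_i<0$ near $v$. If this happened for all $r$ indices, we would have $\Delta f\in-\operatorname{int}\mathbb R^r_+$ near $v$, contrary to Lemma B. □

**Remark 3.3.** When $g$ is directionally Hadamard differentiable at $\bar x$, the set $D$ is exactly the set of directions in [10, Theorems 3.1 and 3.2], so both results follow. The second is stated there for strict local Pareto minima only.

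**Example 3.4.** Take $X=C=Y=\mathbb R^2$, $Q=\mathbb R^2_+$, $Z=\mathbb R$, $S=\mathbb R_+$, and

$$f(x)=(x_1^3,-x_1^3),\qquad g(x)=-x_2.$$

The origin is a weak minimum. It is not a strict local Pareto minimum, because $f(0,x_2)=0$. Here $D=\{v:v_2>0\}$, the derivatives of orders $0,1,2$ vanish, and $f^{(3)}(0;v)=(6v_1^3,-6v_1^3)$. The conclusion of Theorem 3.2 holds with $i=1$ when $v_1\ge0$ and with $i=2$ when $v_1\le0$.

## 4. Higher-order sufficient conditions for efficiency

In this section $n$ is a positive integer, and we work under the hypothesis

**(H)** $\dim X<\infty$, and $dg(\bar x;v)$ exists for every $v\in K_C(\bar x)\setminus\{0\}$.

Let $S_{g(\bar x)}$ be the closure of the cone generated by $S+g(\bar x)$, and put

$$E=\{v\in K_C(\bar x)\setminus\{0\}: dg(\bar x;v)\in-S_{g(\bar x)}\}.$$

**Lemma C.** *Assume (H). Suppose that each $v\in E$ admits $c>0$ and $k\in\{0,\dots,n\}$ such that*

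$$B(\Delta f;ct^k)\cap(-Q)=\emptyset\quad\text{near }v. \tag{4.1}$$

*Then $\bar x$ is a strict local Pareto minimum of order $n$.*

*Proof.* We claim that each unit vector $v$ admits $\varepsilon_v>0$ such that

$$0<t<\varepsilon_v,\quad \|u-v\|<\varepsilon_v,\quad x\in M\quad\Longrightarrow\quad B(\Delta f;\varepsilon_vt^n)\cap(-Q)=\emptyset. \tag{4.2}$$

For $v\in E$, this follows from (4.1) by taking $\varepsilon_v\le\min\{c,1\}$ small enough.

For $v\notin E$, it holds because $x\notin M$ near $v$. Indeed, if $v\notin K_C(\bar x)$, use (2.1). Otherwise, Lemma A with $P=Z\setminus(-S_{g(\bar x)})$ gives $-\Delta g\notin S_{g(\bar x)}$ near $v$, whereas every feasible $x$ satisfies $-\Delta g\in S+g(\bar x)\subset S_{g(\bar x)}$.

Finitely many of the balls $B(v;\varepsilon_v)$ cover the unit sphere. Let $\varepsilon$ be the least of their radii. Applying (4.2) with $t=\|x-\bar x\|$ and $u=(x-\bar x)/t$ gives (2.3) with $\alpha=\delta=\varepsilon$. □

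Again we begin with a general ordering cone.

**Theorem 4.1.** *Let $\bar x\in M$ and assume (H). Suppose that for each $v\in E$ there is $k\in\{1,\dots,n\}$ such that $f^{(j)}(\bar x;v)$ exists for $0\le j\le k$ and*

$$(A_k)\qquad f^{(0)}(\bar x;v)=f(\bar x),\qquad f^{(j)}(\bar x;v)=0\ \ (1\le j<k),\qquad f^{(k)}(\bar x;v)\notin-Q.$$

*Then (MP) has a strict local Pareto minimum of order $n$ at $\bar x$.*

*Proof.* Let $v\in E$. By (2.2), $\Delta f/t^k$ tends to a point of the open cone $Y\setminus(-Q)$. Lemma A gives (4.1), and Lemma C applies. □

For the componentwise order, lower derivatives are enough.

**Theorem 4.2.** *Let $Y=\mathbb R^r$, $Q=\mathbb R^r_+$, $\bar x\in M$, and assume (H). Suppose that for each $v\in E$ there are $i\in\{1,\dots,r\}$ and $k\in\{1,\dots,n\}$ such that*

$$(B_k)\qquad f^{(0)}_{i,-}(\bar x;v)\ge f_i(\bar x),\qquad f^{(j)}_{i,-}(\bar x;v)\ge0\ \ (1\le j<k),\qquad f^{(k)}_{i,-}(\bar x;v)>0.$$

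*Then (MP) has a strict local Pareto minimum of order $n$ at $\bar x$.*

*Proof.* Let $v\in E$. The first nonzero entry of the lower list of $f_i$ is positive and has some number $l\le k$. By (2.2), there is $c>0$ with $\Delta f_i>ct^l$ near $v$. Every point of $B(\Delta f;ct^l)$ then has a positive $i$th coordinate, so this ball misses $-Q$. Lemma C applies. □

**Remark 4.3.** These results contain Theorems 4.1 and 4.2 of [10], read with two evident misprints corrected: $g(\bar x;u)$ in the first stands for $g'(\bar x;u)$, and the component index in the second ranges over $1,\dots,r$. In [10, Theorem 4.2] a single component must serve for all directions. The next example shows that letting it vary is a proper extension.

**Example 4.4.** Keep the spaces and cones of Example 3.4, and take $\bar x=0$,

$$C=\mathbb R\times\mathbb R_+,\qquad g(x)=x_2-|x_1|,\qquad f(x)=\theta(x_1)\,(x_1^3,-x_1^3),$$

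where $\theta$ equals $1$ on the rationals and $2$ elsewhere. Then $E=\{v\ne0:0\le v_2\le|v_1|\}$, so $v_1\ne0$ on $E$. All derivatives of $f$ of orders $0,1,2$ vanish. For $v_1>0$,

$$f^{(3)}_{1,-}(0;v)=6|v_1|^3,\qquad f^{(3)}_{2,-}(0;v)=-12|v_1|^3,$$

and for $v_1<0$ the two values are interchanged. Theorem 4.2 shows that the origin is a strict local Pareto minimum of order $3$. Neither sufficient condition of [10] applies: no single component works on all of $E$, and $f^{(3)}(0;v)$ does not exist for $v\in E$.
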